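# A short proof of a limit theorem for signals with unknown distributions and unknown probabilities of presence in white Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider independent observations in which signals with unknown distributions occur at random in independent white Gaussian noise, with probabilities of presence bounded away from one. A theorem of Pastor identifies the noise standard deviation as the only positive number for which a ratio of truncated empirical moments matches its Gaussian counterpart, when first the sample size and then the minimum amplitude of the signals tend to infinity. The theorem also states that the two ratios match for signals whose amplitudes tend uniformly to zero.

We give a short, elementary proof of both statements. Centring the ratio reduces them to one inequality, which follows from the strong law of large numbers for bounded variables. The original moment assumption on the signals is not needed. We also obtain rates of convergence with respect to the amplitude, and uniqueness in the small-amplitude case, which Pastor's report left open.

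**Keywords.** Estimation, noise standard deviation, strong law of large numbers, thresholding, truncated moments.

## 1 Introduction

A receiver often has to measure its background noise without knowing which of its observations contain a signal. A radar needs the noise level to set its detection threshold, although some of the cells it examines may hold echoes. A speech denoiser needs it to tune a filter, although the silent periods are not marked. In both examples, little is known about the distributions of the signals or about how often they occur.

Pastor [6, Theorem 2.1] showed that the standard deviation of white Gaussian noise can be characterized asymptotically in such situations by the observations whose norms fall below a threshold (see also [7]). This line of work led to estimators for speech denoising [8] and for the detection of non-cooperative communications [9]. Other approaches use the sample median [2] or weighted order statistics [3]; their results concern different statistics.

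The proof in [6] takes more than ten pages and six intermediate statements. It expresses the density of the norm of a noisy signal through a hypergeometric function, studies the numerator and denominator of the ratio separately in the sample size and in the amplitude, and then combines the two kinds of convergence. For uniqueness, it tunes two auxiliary parameters so that two candidate solutions use the same threshold. We know of no shorter proof. Our comparison is with [6], as we have not had access to the full texts of [7] and [9].

The proof given here consists of two short lemmas and a triangle inequality. It rests on three remarks.

1. Truncated powers of the norm are bounded. The most elementary strong law therefore applies, whatever the moments of the signals.
2. Subtracting its target value from the ratio turns the numerator into a sum to which pure noise contributes zero on average. The denominator then needs only a lower bound, and there are no separate limits to combine.
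3. The empirical ratio approaches the Gaussian ratio of the true standard deviation even along the thresholds of a wrong candidate. Uniqueness follows without any tuning.

We keep from [6] the use of a strong law, the conditioning on the presence of the signal, and the comparison of two candidates at a common threshold. We also keep its two underlying observations: large signals seldom fall below the threshold, and small signals hardly change the distribution of the noise. The centring is a classical device for ratio estimators [1].

Section 2 states the theorem. Section 3 presents two further consequences of the argument, and section 4 discusses its scope. The proofs are in the appendix.

## 2 The limit theorem

### 2.1 Notations and conventions

All random vectors are defined on one probability space and take values in $\mathbb R^d$, with Euclidean norm $\|\cdot\|$. Independence always means mutual independence. We write $I(\cdot)$ for an indicator, $\|\cdot\|_\infty$ for the essential supremum norm and (a-s) for "almost surely".

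For a sequence $\Lambda=(\Lambda_k)_{k\in\mathbb N}$ of random vectors, set
$$
\mathbf a(\Lambda)=\inf_k\,\operatorname{ess\,inf}\|\Lambda_k\|,\qquad \|\Lambda\|_\infty=\sup_k\,\operatorname{ess\,sup}\|\Lambda_k\|. \tag{1}
$$
The first quantity is the *minimum amplitude* of $\Lambda$. For every $k$, we have $\mathbf a(\Lambda)\le\|\Lambda_k\|\le\|\Lambda\|_\infty$ (a-s).

Limits as $\mathbf a(\Lambda)\to\infty$ (resp. $\|\Lambda\|_\infty\to0$) are taken within a class $\mathcal L$ of sequences. As usual, writing such a limit presupposes that $\mathbf a(\Lambda)$ takes arbitrarily large values (resp. that $\|\Lambda\|_\infty$ takes arbitrarily small values) on $\mathcal L$.

A *thresholding function* is a continuous non-decreasing map $\theta:[0,\infty)\to(0,\infty)$ such that $\theta(\rho)-C\rho\to0$ as $\rho\to\infty$, for some $C\in(0,1)$. In [6], this difference is also required to be eventually positive, which we do not need. Finally, for $q\ge0$ and $x\in[0,\infty]$, put
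$$
\Upsilon_q(x)=\int_0^x t^{q+d-1}e^{-t^2/2}\,dt .
$$

### 2.2 Statement of the result

In the model below, $X_k$ is the noise, $\Lambda_k$ is the possible signal, and $\varepsilon_k$ indicates whether this signal is present in the observation $U_k$.

**Theorem 2.1.** *Let $X_k$, $k\in\mathbb N$, be independent with distribution $\mathcal N(0,\sigma_0^2\mathbf I_d)$, where $\sigma_0>0$. Let $\varepsilon_k$, $k\in\mathbb N$, be random variables with values in $\{0,1\}$. Let $\mathcal L$ be any class of sequences $\Lambda$ for which, with $U_k=\varepsilon_k\Lambda_k+X_k$, the following hold:*

**(Ass. 1)** *for each $k$, the triple $\varepsilon_k,\Lambda_k,X_k$ is independent;*

**(Ass. 2)** *the observations $U_1,U_2,\dots$ are independent;*

**(Ass. 3)** *$p_k=P(\varepsilon_k=1)\le p$ for all $k$ and some $p<1$.*

*Fix real numbers $0\le s<r$ and a thresholding function $\theta$. For $\sigma,T>0$ and $m\in\mathbb N$, set*
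$$
\Delta_m(\sigma,T)=\left|\frac{\sum_{k=1}^m\|U_k\|^rI(\|U_k\|\le\sigma T)}{\sum_{k=1}^m\|U_k\|^sI(\|U_k\|\le\sigma T)}-\sigma^{r-s}\frac{\Upsilon_r(T)}{\Upsilon_s(T)}\right|, \tag{2}
$$
*with the conventions $0^0=1$ and $0/0=0$. Then:*

**(i)** *A positive number $\sigma$ satisfies*
$$
\lim_{\mathbf a(\Lambda)\to\infty}\Big\|\limsup_m\Delta_m\big(\sigma,\beta\theta(\mathbf a(\Lambda)/\sigma)\big)\Big\|_\infty=0 \tag{3}
$$
*uniformly in $\beta\in[\beta_0,1]$, for every $\beta_0\in(0,1]$, if and only if $\sigma=\sigma_0$.*

**(ii)** *For sequences with $\|\Lambda\|_\infty<\infty$, the value $\sigma=\sigma_0$ satisfies*
$$
\lim_{\|\Lambda\|_\infty\to0}\Big\|\limsup_m\Delta_m\big(\sigma,\beta\theta(\|\Lambda\|_\infty/\sigma)\big)\Big\|_\infty=0 \tag{4}
$$
*uniformly in $\beta\in[\beta_0,1]$, for every $\beta_0\in(0,1]$.*

The proof is given in subsections A to D of the appendix.

The statement in [6] has further hypotheses: the $\varepsilon_k$ are independent, and $\Lambda$ is bounded in $L^\nu$ for some $\nu\ge2r$, with $\nu=\infty$ in (ii). Since $\mathcal L$ is arbitrary, that statement, including its uniqueness assertion, is a special case of theorem 2.1.

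## 3 Application to uniqueness for small amplitudes and to rates of convergence

Whether $\sigma_0$ is the only solution of Eq. (4) is left open in [6, Section 2.2]. The experiments in the same report also suggest that the convergence in Eq. (3) is fast. The next result answers the first question and gives rates with respect to the amplitude. It is proved in subsection E and is not used in the proof of theorem 2.1.

**Proposition 3.1.** *Under the assumptions of theorem 2.1:*

**(i)** *If $\sigma>0$ satisfies Eq. (4), even for $\beta=1$ only, then $\sigma=\sigma_0$.*

**(ii)** *Let $\sigma=\sigma_0$, $\beta_0\in(0,1]$ and $0<\kappa<(1-C)^2/2$. Uniformly in $\beta\in[\beta_0,1]$, the essential supremum in Eq. (3) is $O\big(e^{-\kappa\,\mathbf a(\Lambda)^2/\sigma_0^2}\big)$ as $\mathbf a(\Lambda)\to\infty$, and that in Eq. (4) is $O\big(\|\Lambda\|_\infty^2\big)$ as $\|\Lambda\|_\infty\to0$.*

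## 4 Perspectives

The strong law enters only through lemma B.1. The proof of that lemma uses the Gaussian distribution only to identify the centring constant and to ensure that the denominator is positive. It can thus serve as a starting point for other noise models.

In all the results above, the sample size tends to infinity first. They do not give the finite-sample error of the Essential Supremum Estimate of [6], which is computed by minimizing a criterion over $\sigma$. A natural next step is a version of lemma B.1 that holds for finite $m$, uniformly in the threshold.

## Appendix

Subsection A centres the ratio. Subsection B lets the sample size grow, and subsection C lets the amplitudes grow or vanish. Subsection D completes the proof of theorem 2.1, whose assumptions are in force throughout.

### A Preliminaries: centring the ratio

For a threshold $\tau>0$ and $q\ge0$, let $g_{q,\tau}(u)=\|u\|^qI(\|u\|\le\tau)$. If $Z$ is a standard Gaussian vector, the density of $\|Z\|$ is proportional to $t^{d-1}e^{-t^2/2}$. Hence, for $\tau=\sigma T$, the two terms compared in Eq. (2) are
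$$
\widehat R_m(\tau)=\frac{\sum_{k=1}^m g_{r,\tau}(U_k)}{\sum_{k=1}^m g_{s,\tau}(U_k)},\qquad
R_\sigma(\tau)=\sigma^{r-s}\frac{\Upsilon_r(\tau/\sigma)}{\Upsilon_s(\tau/\sigma)}=\frac{\mathbb E[g_{r,\tau}(\sigma Z)]}{\mathbb E[g_{s,\tau}(\sigma Z)]}. \tag{5}
$$
The quantity to be studied is
$$
D_\sigma(\tau)=\Big\|\limsup_m\big|\widehat R_m(\tau)-R_\sigma(\tau)\big|\Big\|_\infty=\Big\|\limsup_m\Delta_m(\sigma,\tau/\sigma)\Big\|_\infty .
$$

Define
$$
h_\tau=g_{r,\tau}-R_{\sigma_0}(\tau)\,g_{s,\tau},\qquad H_\tau(\lambda)=\mathbb E[h_\tau(\lambda+X_1)],\quad\lambda\in\mathbb R^d .
$$
Then
$$
H_\tau(0)=0\qquad\text{and}\qquad|h_\tau(u)|\le\tau^rI(\|u\|\le\tau). \tag{6}
$$
The equality follows from Eq. (5). For the inequality, $g_{r,\tau}\le\tau^{r-s}g_{s,\tau}$ gives $R_{\sigma_0}(\tau)\le\tau^{r-s}$. Thus $h_\tau$ is the difference of two functions that take values in $[0,\tau^r]$ and vanish for $\|u\|>\tau$.

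### B Large sample sizes

If $Y_1,Y_2,\dots$ are independent and uniformly bounded, then $A_m=\frac1m\sum_{k=1}^m(Y_k-\mathbb E[Y_k])\to0$ (a-s). This is the elementary strong law. Indeed, expanding the fourth power gives $\mathbb E[A_m^4]=O(m^{-2})$, so $\sum_mA_m^4<\infty$ (a-s).

**Lemma B.1.** *For every $\tau>0$ and every $\Lambda\in\mathcal L$,*
$$
D_{\sigma_0}(\tau)\le\frac{p}{1-p}\cdot\frac{\sup_k\mathbb E|H_\tau(\Lambda_k)|}{\mathbb E[g_{s,\tau}(X_1)]}. \tag{7}
$$

PROOF: Whenever the denominator is non-zero,
$$
\widehat R_m(\tau)-R_{\sigma_0}(\tau)=\frac{\frac1m\sum_{k=1}^m h_\tau(U_k)}{\frac1m\sum_{k=1}^m g_{s,\tau}(U_k)}. \tag{8}
$$
Condition on $\varepsilon_k$. By (Ass. 1), (Ass. 3) and $H_\tau(0)=0$,
$$
\mathbb E[h_\tau(U_k)]=p_k\,\mathbb E[H_\tau(\Lambda_k)],\qquad \mathbb E[g_{s,\tau}(U_k)]\ge(1-p)\,\mathbb E[g_{s,\tau}(X_1)]>0 .
$$
The functions $h_\tau$ and $g_{s,\tau}$ are bounded, so by (Ass. 2) the strong law applies to both averages in Eq. (8). Almost surely, the absolute value of the numerator has upper limit at most $p\sup_k\mathbb E|H_\tau(\Lambda_k)|$, and the denominator has lower limit at least $(1-p)\mathbb E[g_{s,\tau}(X_1)]$. These bounds are deterministic, and Eq. (7) follows. ∎

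### C Large and small amplitudes

In the next lemma the threshold is built from an arbitrary $\sigma$, while the ratio remains centred at $\sigma_0$.

**Lemma C.1.** *Fix $\sigma>0$ and $\beta_0\in(0,1]$, and put $\tau=\beta\sigma\theta(\rho/\sigma)$. Then $D_{\sigma_0}(\tau)\to0$ uniformly in $\beta\in[\beta_0,1]$, both when $\rho=\mathbf a(\Lambda)\to\infty$ and when $\rho=\|\Lambda\|_\infty\to0$.*

PROOF: We have $\tau\ge\tau_0=\beta_0\sigma\theta(0)>0$. Hence $\mathbb E[g_{s,\tau}(X_1)]$ is at least the positive constant $\mathbb E[g_{s,\tau_0}(X_1)]$. By lemma B.1, it suffices to show that $H_\tau(\lambda)\to0$ uniformly in $\beta$ and $\lambda$, where $\|\lambda\|\ge\rho$ in the first case and $\|\lambda\|\le\rho$ in the second.

*Large amplitudes.* Fix $c\in(C,1)$. For $\rho$ large enough, $\tau\le\sigma\theta(\rho/\sigma)\le c\rho$. If $\|\lambda\|\ge\rho$, then $\|\lambda+X_1\|\le\tau$ implies $\|X_1\|\ge(1-c)\rho$. By Eq. (6) and Markov's inequality,
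$$
|H_\tau(\lambda)|\le\rho^r\,P\big(\|X_1\|\ge(1-c)\rho\big)\le\frac{\mathbb E[\|X_1\|^{r+1}]}{(1-c)^{r+1}\,\rho}\longrightarrow0 . \tag{9}
$$

*Small amplitudes.* For $\rho\le\sigma$, we have $\tau\le\tau_1=\sigma\theta(1)$. Let $\varphi$ be the density of $X_1$. If $\|\lambda\|\le\rho$, Eq. (6) gives
$$
|H_\tau(\lambda)|=|H_\tau(\lambda)-H_\tau(0)|\le\tau_1^r\int|\varphi(x-\lambda)-\varphi(x)|\,dx\le\tau_1^r\,\rho\int\|\nabla\varphi(x)\|\,dx\longrightarrow0 .
$$
The last inequality comes from $\varphi(x)-\varphi(x-\lambda)=\int_0^1\lambda\cdot\nabla\varphi(x-t\lambda)\,dt$. ∎

With $\sigma=\sigma_0$, lemma C.1 says exactly that $\sigma_0$ satisfies Eqs. (3) and (4), with the required uniformity.

### D Uniqueness of the solution to Eq. (3)

The triangle inequality through $\widehat R_m(\tau)$ gives, for all $\sigma,\tau>0$,
$$
|R_\sigma(\tau)-R_{\sigma_0}(\tau)|\le D_\sigma(\tau)+D_{\sigma_0}(\tau). \tag{10}
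$$
Suppose that $\sigma$ satisfies Eq. (3) for $\beta=1$. Take $\tau=\sigma\theta(\mathbf a(\Lambda)/\sigma)$ and let $\mathbf a(\Lambda)\to\infty$. Then $D_\sigma(\tau)\to0$ by hypothesis, and $D_{\sigma_0}(\tau)\to0$ by lemma C.1. Since $\tau\to\infty$, Eq. (5) shows that the left-hand side of Eq. (10) tends to
$$
|\sigma^{r-s}-\sigma_0^{r-s}|\,\frac{\Upsilon_r(\infty)}{\Upsilon_s(\infty)} .
$$
This limit must be zero. The last factor is positive and $r>s$, so $\sigma=\sigma_0$. Theorem 2.1 is proved. ∎

### E Proof of proposition 3.1

**(i)** Take $\tau=\sigma\theta(\|\Lambda\|_\infty/\sigma)$ and let $\|\Lambda\|_\infty\to0$, so that $\tau\to\tau_*=\sigma\theta(0)>0$. The hypothesis, lemma C.1 and Eq. (10) give $R_\sigma(\tau_*)=R_{\sigma_0}(\tau_*)$ by continuity. Hence $h_{\tau_*}$ has mean zero under both $\mathcal N(0,\sigma^2\mathbf I_d)$ and $\mathcal N(0,\sigma_0^2\mathbf I_d)$.

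We conclude with the classical sign-change argument for monotone likelihood ratios [4]; a related monotonicity property of truncated second moments is proved in [5, Proposition 3.1]. The density of the first distribution with respect to the second is $w(\|u\|)$, where
$$
w(t)=(\sigma_0/\sigma)^d\exp\big(t^2(\sigma_0^{-2}-\sigma^{-2})/2\big).
$$
With $t_*=R_{\sigma_0}(\tau_*)^{1/(r-s)}$, we therefore have
$$
\mathbb E\Big[h_{\tau_*}(X_1)\big(w(\|X_1\|)-w(t_*)\big)\Big]=0. \tag{11}
$$
For $0<\|u\|\le\tau_*$, the value $h_{\tau_*}(u)=\|u\|^s(\|u\|^{r-s}-t_*^{r-s})$ has the sign of $\|u\|-t_*$. For $\|u\|>\tau_*$, it is zero.

If $\sigma\ne\sigma_0$, then $w$ is strictly monotone. The integrand in Eq. (11) is then either non-negative (a-s) or non-positive (a-s), and it is non-zero with positive probability. This contradicts Eq. (11).

**(ii)** As in lemma C.1, it suffices to bound $H_\tau(\lambda)$.

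For large amplitudes, choose $c\in(C,1)$ and $b\in(0,1/2)$ with $b(1-c)^2>\kappa$. In Eq. (9), apply Markov's inequality to the integrable variable $e^{b\|X_1\|^2/\sigma_0^2}$ instead of $\|X_1\|^{r+1}$. Uniformly in $\beta$ and in $\|\lambda\|\ge\rho$, this gives
$$
|H_\tau(\lambda)|=O\big(\rho^re^{-b(1-c)^2\rho^2/\sigma_0^2}\big)=O\big(e^{-\kappa\rho^2/\sigma_0^2}\big).
$$

For small amplitudes, the function $H_\tau(\lambda)=\int h_\tau(x)\varphi(x-\lambda)\,dx$ is smooth and even. Its gradient, like its value, thus vanishes at the origin. For $\tau\le\tau_1$, the operator norm of its Hessian is at most $\tau_1^r\int\|\nabla^2\varphi(x)\|\,dx<\infty$. Taylor's formula yields $|H_\tau(\lambda)|=O(\rho^2)$, uniformly in $\beta$ and in $\|\lambda\|\le\rho$. ∎
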